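# On augmented Lagrangian strategies with bounded penalty parameters for degenerate analytic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A safeguarded augmented Lagrangian method can approach a minimizer that has no Lagrange multipliers only by driving its penalty parameter to infinity. We show that, for real analytic data, this growth can be avoided by reconstructing the iterates from the solutions of the subproblems. Our subproblems carry a proximal term whose center must avoid a null set. No constraint qualification or second-order condition is assumed.

With any inner solver whose outputs stay bounded, our method keeps the penalty parameters of its subproblems bounded. The distance from the iterates to the set of PCAKKT points and infeasible stationary points decreases linearly in the number of subproblems. For equality constraints, under a boundary condition on a known ball, the parameters can be kept below any prescribed positive number, and accuracy $\varepsilon$ costs $O(\log^2(1/\varepsilon))$ gradient evaluations. For equality-constrained polynomial problems with a nonempty bounded solution set, finitely many subproblems, with arbitrary distinct parameters, determine a finite set that contains a global minimizer. Their number is exponential in the dimension.

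Finally, a deterministic strategy that sees only solutions of subproblems with bounded parameters cannot converge superlinearly on all analytic problems, and cannot converge on all $C^\infty$ problems. Our constants depend on the problem, and arithmetic is exact.

**Keywords:** Nonlinear optimization, Augmented Lagrangian methods, Bounded penalty parameters, Degenerate problems, Sequential optimality conditions.

**AMS subject classifications:** 90C30, 65K05, 90C46

## 1 Introduction

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0, \tag{NLP}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are real analytic, unless stated otherwise.

Augmented Lagrangian (AL) methods replace (NLP) by unconstrained subproblems, usually built on the Powell–Hestenes–Rockafellar (PHR) function

$$L^{\rm PHR}_{\rho,\bar\lambda,\bar\mu}(x):=f(x)+\frac\rho2\Big\|h(x)+\frac{\bar\lambda}\rho\Big\|^2+\frac\rho2\Big\|\Big(g(x)+\frac{\bar\mu}\rho\Big)_+\Big\|^2 .$$

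Their main advantage over the quadratic penalty method is that $\rho$ may stay bounded, so that the subproblems do not become ever harder. Local linear convergence with a fixed $\rho$ is known under second-order sufficiency [16] and, for equality constraints, near a noncritical multiplier [20]. Boundedness of the multiplier estimates is governed by an error bound condition [3]. All these results concern Karush–Kuhn–Tucker (KKT) points.

Sequential optimality conditions also cover minimizers where KKT fails. Andreani, Cárdenas, Ramos, Ribeiro and Secchin [2], building on [4], introduced the *positive complementary approximate KKT* (PCAKKT) condition. They proved that feasible limit points of the safeguarded method of [1] satisfy it under a Łojasiewicz-type inequality. They also proposed a primal-dual method with rules that restrain the growth of its parameters. Logarithmic bounds on the number of outer iterations are available without constraint qualifications, but they allow $\rho$ to grow; see [8].

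For the safeguarded method this growth is unavoidable, since a run with bounded $\rho$ has only KKT limit points. Consider

$$\text{minimize } -x\quad\text{subject to}\quad x^2\le0 .$$

The solution of a subproblem satisfies $2x(\bar\mu+\rho x^2)=1$. With $\bar\mu$ bounded, accuracy $\varepsilon$ requires $\rho$ of order $\varepsilon^{-3}$.

This argument shows that the *solutions of the subproblems* stay away from the minimizer. We show that they nevertheless determine it. We fix $\bar\lambda\in\mathbb R^m$, $\bar\mu\in\mathbb R^p_+$ and a center $a\in\mathbb R^n$, and use the function of the proximal method of multipliers [24],

$$L_\rho(x):=L^{\rm PHR}_{\rho,\bar\lambda,\bar\mu}(x)+\frac1{2\rho}\|x-a\|^2. \tag{1}$$

We compute approximate stationary points of (1) for several $\rho$ in a bounded interval, and fit algebraic curves to them. From the curves we read off a stationary point for a very large value $R$. The function $L_R$ is never minimized. Its gradient is evaluated only to check the result.

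Several ideas come from earlier work. Extrapolation of regular penalty trajectories goes back to Fiacco and McCormick [17]. The closest precedent at singular points is the power series endgame of Morgan, Sommese and Wampler [22], which tracks one solution path of an analytic system and extrapolates its Puiseux series. See [21] for a recent superlinear endgame in corank one, and [6] for Puiseux series of central paths.

An inner solver, however, need not stay on one path. To handle this we adapt the reconstruction of algebraic functions from mixed data [5]. Section 4 also uses probability-one homotopies [11], continuation by algebraic approximants [13], auxiliary polynomials in the spirit of [10], and the recovery of an algebraic curve from local data [18, 25]. We know of no earlier AL method with bounded parameters and a linear rate on general degenerate analytic problems.

### 1.1 Contributions and organization of the paper

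Section 2 describes the stationary points of (1). The results of Sections 3 and 4 hold for almost every center. They need no constraint qualification, second-order condition or isolated solution.

- In Section 3, *we give a method with bounded penalty parameters and a linear rate* (Theorem 1). After $O(\log(1/\varepsilon))$ subproblems, its iterate is within $\varepsilon$ of a PCAKKT point or of an infeasible stationary point. The inner solver is arbitrary, provided that its outputs are bounded.

- In Section 4.1, *we remove the need for a sufficiently large parameter* (Theorem 2). For equality constraints, under a boundary condition, every subproblem can have an arbitrarily small $\rho$ and be strongly convex near $a$. The total cost is $O(\log^2(1/\varepsilon))$ gradient evaluations. In [12], this count is obtained locally for unconstrained smooth problems with fourth-order growth.

- In Section 4.2, *we prove an exactness property for equality-constrained polynomial problems* (Theorem 3). If the solution set is nonempty and bounded, exponentially many local solves determine a finite set that contains a global minimizer.

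- In Section 5, *we prove lower bounds* for deterministic strategies that see only solutions of subproblems with bounded parameters (Theorem 4).

### 1.2 Notation and terminology

The norm $\|\cdot\|$ is Euclidean. For a polynomial it is the norm of the coefficient vector. We write $z_+$ for the componentwise positive part,

$$\mathcal L(x,\lambda,\mu):=f(x)+\lambda^Th(x)+\mu^Tg(x),\qquad \Phi(x):=\|h(x)\|^2+\|g(x)_+\|^2 .$$

Boxes are compact. Constraints $g_j$ that vanish identically are discarded. The positive constants $C,c,\theta$ may change from line to line.

We count subproblems and gradient evaluations. Linear algebra and computations with univariate polynomials are taken to be exact.

## 2 Stationary points of the subproblems

With $t=1/\rho$, the scaled gradient $t\nabla L_{1/t}(x)$ equals

$$G(t,x):=t\nabla f(x)+\nabla h(x)\big(h(x)+t\bar\lambda\big)+\nabla g(x)\big(g(x)+t\bar\mu\big)_++t^2(x-a).$$

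This map is locally Lipschitz on $\mathbb R^{1+n}$. Moreover, $G(t,x)=\frac12\nabla\Phi(x)+O(t)$ uniformly on boxes.

Bounded sets defined by finitely many equations and inequalities in functions analytic on the whole space are subanalytic. So are their closures and projections. We use the following facts [7, 9, 14, 15].

**(F1)** A bounded subanalytic subset of $\mathbb R$ is a finite union of points and intervals.

**(F2)** Let $Z\subset\mathbb R\times\mathbb R^n$ be bounded and subanalytic, with finite fibers over small $t>0$. Then, over small $t>0$, it is a finite union of graphs $t\mapsto\xi_b(t^{1/q})$. Here $q\ge1$ is an integer and the $\xi_b$ are convergent real power series.

**(F3)** Let $u,v$ be continuous subanalytic functions on a compact subanalytic set. If $v^{-1}(0)\subset u^{-1}(0)$, then $|u|\le C|v|^\theta$.

**(F4)** Near each feasible point, the $C^1$ subanalytic function $\Phi$ satisfies $\Phi\le C\|\nabla\Phi\|^{1+\theta}$.

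### 2.1 Large parameters and PCAKKT points

**Definition 1** ([2]). *A feasible $x^*$ is a* PCAKKT point *if there are $x^k\to x^*$, $\lambda^k\in\mathbb R^m$ and $\mu^k\in\mathbb R^p_+$ such that*

$$\nabla_x\mathcal L(x^k,\lambda^k,\mu^k)\to0,\qquad c_k:=\sum_i|\lambda_i^kh_i(x^k)|+\sum_j|\mu_j^kg_j(x^k)|\to0,$$

*and, with $M_k:=\|(1,\lambda^k,\mu^k)\|_\infty$,*

$$\lambda_i^kh_i(x^k)>0\ \text{ if }\lim_k\frac{|\lambda_i^k|}{M_k}>0,\qquad \mu_j^kg_j(x^k)>0\ \text{ if }\lim_k\frac{\mu_j^k}{M_k}>0.$$

Every local minimizer and every KKT point is PCAKKT [2, Theorems 1 and 2]. Our target is the set

$$S:=\{\text{PCAKKT points}\}\cup\{x\mid \Phi(x)>0,\ \nabla\Phi(x)=0\}.$$

For a feasible convex problem, $S$ is the solution set, by [4, Theorem 4.2] and the convexity of $\Phi$.

We certify proximity to $S$ by the test

$$\|\nabla L_R(x)\|\le 1/R. \tag{2}$$

The next lemma is a quantitative form of [2, Theorem 6].

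**Lemma 1.** *Let $X$ be a box.*

(a) *Suppose that $x^k\in X$ satisfies (2) with $R_k\to\infty$, and that $x^k\to x^*$. Then $x^*\in S$. If $x^*$ is feasible, the multipliers $\lambda^k:=\bar\lambda+R_kh(x^k)$ and $\mu^k:=(\bar\mu+R_kg(x^k))_+$ satisfy*

$$\|\nabla_x\mathcal L(x^k,\lambda^k,\mu^k)\|+\Phi(x^k)^{1/2}+c_k\le CR_k^{-\theta}. \tag{3}$$

(b) *For all large $R$, every $x\in X$ that satisfies (2) has $\operatorname{dist}(x,S)\le CR^{-\theta}$.*

*Proof.* (a) Condition (2) says that $\|G(1/R,x)\|\le R^{-2}$. Hence $\|\nabla\Phi(x^k)\|\le C/R_k$ and $\nabla\Phi(x^*)=0$. This settles the infeasible case.

Let $x^*$ be feasible. By (F4), $R_k\Phi(x^k)\le CR_k^{-\theta}$. Also,

$$\nabla_x\mathcal L(x^k,\lambda^k,\mu^k)=\nabla L_{R_k}(x^k)-(x^k-a)/R_k=O(1/R_k).$$

If $g_j(x^k)<0<\mu_j^k$, then $\mu_j^k\le\bar\mu_j$ and $|g_j(x^k)|\le\bar\mu_j/R_k$. Expanding the other terms of $c_k$, we obtain

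$$c_k\le C\big(\Phi(x^k)^{1/2}+R_k\Phi(x^k)+1/R_k\big),$$

and (3) follows.

If the multipliers have a bounded subsequence, then $x^*$ is KKT and hence PCAKKT. Otherwise $M_k\to\infty$, and we pass to a subsequence on which the ratios in Definition 1 converge. A multiplier whose ratio has a positive limit tends to infinity in modulus. By its formula, it eventually has the same strict sign as its constraint. Thus $x^*$ is PCAKKT.

(b) Let $A$ be the closure of $\{(t,x)\in(0,1]\times X\mid\|G(t,x)\|\le t^2\}$, and let $A_0:=\{x\mid(0,x)\in A\}$. By (a), $A_0\subset S$. If $A_0$ is empty, then (2) has no solution in $X$ for large $R$. Otherwise apply (F3) on $A$ with $u=\operatorname{dist}(x,A_0)$ and $v=t$. $\square$

### 2.2 Regular centers

**Definition 2.** *The center $a$ is* regular *if for every box $X$ there is $r_0>0$ with the following property: at each zero $(t,x)\in(0,r_0]\times X$ of $G$, the map $G$ is analytic and $\partial_xG$ is nonsingular.*

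**Lemma 2.** *Almost every $a\in\mathbb R^n$ is regular.*

*Proof.* The map $\Theta(t,x):=(t,\,a+G(t,x)/t^2)$ does not depend on $a$, and is locally Lipschitz for $t>0$. It is analytic outside the null set $\Sigma$ on which some $g_j(x)+t\bar\mu_j$ vanishes.

Let $\Sigma'$ consist of the points with $t>0$ that lie in $\Sigma$ or at which $\partial_xG$ is singular. By the Lipschitz property and Sard's theorem, $\Theta(\Sigma')$ is null. By Fubini's theorem, $\{t\mid(t,a)\in\Theta(\Sigma')\}$ is null for almost every $a$.

Fix such an $a$ and a box $X$. The set of $t\in(0,1]$ for which some $x\in X$ has $(t,x)\in\Sigma'$ and $G(t,x)=0$ is null and subanalytic. By (F1) it is finite, so it misses some interval $(0,r_0]$. $\square$

**Lemma 3.** *Let $a$ be regular and let $X$ be a box. There are $r_0\in(0,1]$, integers $q\ge1$ and $B\ge0$, and real power series $\xi_1,\dots,\xi_B$ converging near the disc $|s|\le r_0^{1/q}$, such that:*

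(a) *For $0<t\le r_0$, the zeros of $G(t,\cdot)$ in $X$ are the points $x_b(t):=\xi_b(t^{1/q})$.*

(b) *If $B\ge1$ and $I\subset(0,r_0]$ is compact, then $\min_b\|y-x_b(t)\|\le C_I\|G(t,y)\|$ on $I\times X$.*

(c) *For each coordinate $j$ there is a polynomial $W_j(t,z)$ in $z$, monic of degree $Bq$, with $W_j(t,x_{b,j}(t))=0$ for all $b$. Its coefficients are real power series in $t$ converging near $|t|\le r_0$.*

*Proof.* Nonsingular zeros are isolated, so (a) follows from (F2).

If (b) fails, there is a convergent sequence $(t_k,y_k)\to(t,y)$ in $I\times X$ with $\|G(t_k,y_k)\|/\min_b\|y_k-x_b(t_k)\|\to0$. Then $G(t,y)=0$, so $y=x_b(t)$ for some $b$. Since $\partial_xG(t,y)$ is nonsingular, for large $k$ we have

$$\|G(t_k,y_k)\|=\|G(t_k,y_k)-G(t_k,x_b(t_k))\|\ge c\|y_k-x_b(t_k)\|,$$

a contradiction.

For (c), take $\prod_b\prod_{\omega^q=1}\big(z-\xi_{b,j}(\omega s)\big)$. Its coefficients are real for real $s$, and are invariant under $s\mapsto\omega s$. Hence they are real power series in $t=s^q$. $\square$

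We call the curves $x_b$ *branches*. The polynomial $W_j$ describes all of them at once, without fractional powers. Our method imitates it.

## 3 A method with bounded penalty parameters

Given integers $\ell,N\ge1$, define the intervals

$$I_i:=4^\ell\Big[1+\frac{2i-1}{2N},\ 1+\frac{2i}{2N}\Big]\subset[4^\ell,\,2\cdot4^\ell],\qquad i=1,\dots,N. \tag{4}$$

---

**Algorithm 1** AL method with algebraic reconstruction

Set $x^0:=a$, $k\leftarrow1$ and $\ell\leftarrow1$.

**Step 1 (Solving the subproblems).** Put $\nu:=2^k$, $N:=\ell\nu$ and $\delta:=2^{-\ell N}$. For all $i$ in some set $\mathcal I\subset\{1,\dots,N\}$ with $|\mathcal I|\ge N/2$, find $\rho_i\in I_i$ and $y^i$ such that $\|\nabla L_{\rho_i}(y^i)\|\le\delta$.

**Step 2 (Fitting).** For $j=1,\dots,n$, compute the polynomial

$$Q_j(t,z)=z^\ell+\sum_{\alpha=0}^{N-1}\sum_{\beta=0}^{\ell-1}w_{\alpha\beta}\,(2^\ell t)^\alpha z^\beta$$

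whose real coefficients $w$ minimize

$$\sum_{i\in\mathcal I}Q_j(1/\rho_i,\,y^i_j)^2+\delta^2\|w\|^2. \tag{5}$$

**Step 3 (Candidates).** Put $R:=2^\nu$. A *candidate* is a point whose $j$th coordinate, for each $j$, is the real part of a root of $Q_j(1/R,\cdot)$, projected onto $[-\ell,\ell]$.

**Step 4 (Update).** If a candidate satisfies (2), accept it as $x^k$ and go to Step 5. Otherwise, if $\ell<k$, set $\ell\leftarrow\ell+1$ and go to Step 1. Otherwise set $x^k:=x^{k-1}$.

**Step 5.** Set $k\leftarrow k+1$, $\ell\leftarrow1$ and go to Step 1.

---

Three features of the method deserve comment.

- Step 1 asks only for approximate stationarity. The solver may return saddle points, jump between branches, and fail on half of the subproblems.
- Step 2 is a linear least-squares problem. Neither $q$ nor $B$ has to be known.
- There are at most $\ell^n$ candidates, and testing one costs a gradient evaluation.

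### 3.1 Global convergence analysis

**Assumption A.** *The center is regular, Step 1 can always be carried out, and all the points $y^i$ of the run lie in some box $X$.*

The box need not be known. For example, the points are bounded if $f$ is coercive and the inner solver descends from a fixed feasible point $\bar x$. Indeed, then $f(y^i)\le L_{\rho_i}(\bar x)\le C$.

#### 3.1.1 Auxiliary results

**Lemma 4.** *Let $\varphi$ be holomorphic on $|u|<H$, where $H>1$, real on the real axis, and bounded by $M$. Suppose that $|\varphi|\le\epsilon$ at $J\ge1$ points of $[0,1]$ whose mutual distances are at least $\eta$. Then*

$$|\varphi(u)|\le\epsilon\,e^{2/\eta}+M(H-1)^{-J}\qquad\text{for all }u\in[0,1].$$

*Proof.* Order the points. On $[0,1]$, the $i$th Lagrange basis polynomial is bounded by $\eta^{1-J}/\big((i-1)!\,(J-i)!\big)$. These bounds add up to $(2/\eta)^{J-1}/(J-1)!\le e^{2/\eta}$. The interpolation remainder is at most $\max_{[0,1]}|\varphi^{(J)}|/J!$. By Cauchy's estimate, this is at most $M(H-1)^{-J}$. $\square$

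The next lemma is the core of the analysis. The fitted polynomial need not be close to $W_j$, but it must nearly vanish along any branch that carries many data points.

**Lemma 5.** *Under Assumption A there are $\bar\ell$ and $k_0\ge\bar\ell$ such that, whenever Step 4 is reached with $\ell=\bar\ell$ and $k\ge k_0$, a candidate is accepted.*

*Proof.* Take $r_0,q,B$ from Lemma 3. Fix $\ell=\bar\ell$ so large that $X\subset[-\ell,\ell]^n$ and

$$r:=2^{-\ell}\le\frac{r_0}2,\qquad \ell\ge Bq,\qquad e^{16q}r\le\frac18,\qquad 2^{\ell/q}-1\ge8^{2B}. \tag{6}$$

Constants below may depend on $\ell$, but not on $k$. Note that $\delta=r^N$ and $t_i:=1/\rho_i\in[r^2/2,r^2]$.

If $B=0$, then $\|G\|$ is bounded away from zero on $[r^2/2,r^2]\times X$. By Assumption A, this value of $\ell$ is then not reached for large $k$, and there is nothing to prove.

So let $B\ge1$. By Lemma 3(b), each $y^i$ is within $C\delta$ of some $x_b(t_i)$. One branch $b$ therefore serves $J\ge N/(2B)$ of the indices. Fix this branch and a coordinate $j$.

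*The fit has small residuals and moderate coefficients.* Expand the coefficients of $z^{\ell-Bq}W_j(t,z)$ in powers of $t/r$, and drop the powers $\alpha\ge N$. This gives an admissible polynomial $Q^\circ$ in Step 2. By Cauchy's estimate, its coefficients satisfy $|w^\circ_{\alpha\beta}|\le C(r/r_0)^\alpha\le C2^{-\alpha}$.

For $0\le t\le r^2$ and $|z|\le\ell$, the dropped terms add up to at most $Cr^N=C\delta$. Since $W_j$ vanishes on every branch, $|Q^\circ(t_i,y^i_j)|\le C\delta$ for all $i\in\mathcal I$. Hence the minimum of (5) is at most $CN\delta^2$, and the minimizer satisfies

$$\sum_{\alpha,\beta}|w_{\alpha\beta}|\le\sqrt{\ell N}\,\|w\|\le CN,\qquad |Q_j(t_i,y^i_j)|\le CN\delta. \tag{7}$$

*The fit is small along the branch.* Define

$$\varphi(u):=Q_j\big(r^2u^q,\ \xi_{b,j}(r^{2/q}u)\big),\qquad |u|<H:=2^{\ell/q}.$$

On this disc $|r^2u^q|<r$. So $\varphi$ is holomorphic and, by (7), bounded by $CN$.

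By (7) again, $Q_j(t_i,\cdot)$ has Lipschitz constant at most $CN$ on $[-\ell,\ell]$. Therefore $|\varphi(u_i)|\le CN\delta$ at the $J$ points $u_i:=(4^\ell/\rho_i)^{1/q}\in[0,1]$ served by the branch.

The numbers $\rho_i/4^\ell\in[1,2]$ are at least $1/(2N)$ apart. The derivative of $v\mapsto v^{-1/q}$ has modulus at least $1/(4q)$ on $[1,2]$, so the $u_i$ are at least $1/(8qN)$ apart. Lemma 4 and (6) give

$$|\varphi(u)|\le CN\big(r^Ne^{16qN}+(H-1)^{-N/(2B)}\big)\le CN\,8^{-N},\qquad u\in[0,1]. \tag{8}$$

*A candidate passes the test.* Since $\nu=2^k\ge2\ell$, we have $1/R\le r^2$. Thus (8) bounds $|Q_j(1/R,x_{b,j}(1/R))|$. The polynomial $Q_j(1/R,\cdot)$ is monic of degree $\ell$. It therefore has a root whose distance to $x_{b,j}(1/R)$ is at most

$$(CN8^{-N})^{1/\ell}\le C\nu\,8^{-\nu}.$$

Taking the real part and projecting do not increase this distance.

The same branch works for every $j$. Hence some candidate $x$ is within $C\nu8^{-\nu}$ of $x_b(1/R)$. As $G$ is Lipschitz on $[0,1]\times[-\ell,\ell]^n$,

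$$\|G(1/R,x)\|\le C\nu\,8^{-\nu}\le4^{-\nu}=R^{-2}$$

for large $k$. This is (2). $\square$

#### 3.1.2 Main convergence result

**Theorem 1.** *Let $f,h,g$ be real analytic and let Assumption A hold. Let $N_k$ be the number of subproblems posed in the first $k$ iterations of Algorithm 1.*

(a) *The penalty parameters of all the subproblems lie in a bounded interval.*

(b) *There are $C,c>0$ such that $\operatorname{dist}(x^k,S)\le Ce^{-cN_k}$ for all large $k$.*

(c) *The sequence $\{x^k\}$ is bounded, and its accumulation points belong to $S$. Along a subsequence with a feasible limit, the residual in (3) is at most $Ce^{-cN_k}$.*

(d) *Reaching $\operatorname{dist}(x^k,S)\le\varepsilon$ takes $O(\log(1/\varepsilon))$ subproblems, with tolerances no smaller than a fixed power of $\varepsilon$, and $O(\log\log(1/\varepsilon))$ evaluations of the test (2).*

*Proof.* By Lemma 5, each iteration $k\ge k_0$ accepts a candidate with $\ell\le\bar\ell$. Earlier iterations have $\ell<k_0$. So $\ell\le k_0$ throughout. This proves (a), and gives $N_k\le C2^k$.

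For $k\ge k_0$, the point $x^k$ lies in $[-\bar\ell,\bar\ell]^n$ and satisfies (2) with $R_k=2^{2^k}\ge e^{cN_k}$. Lemma 1 now gives (b) and (c).

Accuracy $\varepsilon$ is reached at an iteration with $2^k=O(\log(1/\varepsilon))$. Up to that iteration, all tolerances are at least $2^{-k_0^22^k}$, and each iteration tests at most $k_0^{n+1}$ candidates. This proves (d). $\square$

**Remark.** The theorem gives convergence to the set $S$, because the solver is free to move between different solutions. If $S$ is a single point, as in a convex problem with a unique solution, the whole sequence converges to it. Feasible accumulation points that are PCAKKT-regular are KKT points [2, Theorem 4].

## 4 Arbitrarily small penalty parameters

The bound in Theorem 1(a) depends on the problem, like the threshold in the classical theory. We now remove this threshold. Throughout this section there are no inequality constraints, and

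$$\Psi(\rho,x):=x+\rho\nabla f(x)+\rho\nabla h(x)\big(\bar\lambda+\rho h(x)\big).$$

This map is analytic on $\mathbb R^{1+n}$, and $\rho\nabla L_\rho(x)=\Psi(\rho,x)-a$ for $\rho>0$.

The gradient step of length $\rho$ is the map $T_\rho(x):=x-\Psi(\rho,x)+a$. Every sufficiently small $\rho_0>0$ satisfies

$$\|T_\rho(x)-a\|\le\tfrac12,\quad\|T_\rho'(x)\|\le\tfrac12\qquad\text{for }\|x-a\|\le1,\ 0\le\rho\le\rho_0. \tag{9}$$

For $0<\rho\le\rho_0$, the function $L_\rho$ is then strongly convex on this ball, with condition number at most $3$. Its minimizer $y(\rho)$ there is the fixed point of $T_\rho$, and is analytic on $[0,\rho_0]$. Starting from $a$, $K$ gradient steps approximate it within $2^{-K}$.

We need an estimate for polynomials that are not monic.

**Lemma 6.** *Let $P\ne0$ be a univariate polynomial of degree at most $D\ge1$, with roots $z_i$ counted with multiplicity. Put $\pi(z):=\prod_i\min\{1,|z-z_i|\}$. Then*

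$$|P(z)|\ge\|P\|\,(2+|z|)^{-D}\,\pi(z). \tag{10}$$

*Moreover:*

(a) *If $\eta:=(2+|z|)(|P(z)|/\|P\|)^{1/D}<1$, then $P$ has a root within distance $\eta$ of $z$.*

(b) *For $A>0$, the set $\{z\in\mathbb R\mid\pi(z)<e^{-AD}\}$ has measure at most $2/A$.*

*Proof.* If $\gamma$ is the leading coefficient, then $\|P\|\le|\gamma|\prod_i(1+|z_i|)$. Also,

$$\frac{|z-z_i|}{1+|z_i|}\ge\frac{|z-z_i|}{1+|z|+|z-z_i|}\ge\frac{\min\{1,|z-z_i|\}}{2+|z|}.$$

Multiplying these inequalities gives (10). In (a) we get $\pi(z)\le\eta^D<1$, so one of the at most $D$ factors is at most $\eta$. Item (b) follows from $\int_{\mathbb R}\log(1/\pi)\le2D$ and Markov's inequality. $\square$

### 4.1 Analytic problems

**Assumption B.** *The center $a$ is regular, and is a regular value of $\Psi$. It lies in a known open ball $\mathcal B$ whose boundary contains no stationary point of any $L_\rho$, $\rho>0$.*

The first sentence holds for almost every $a$, by Lemma 2 and Sard's theorem. The second holds, for example, if $\bar\lambda=0$ and both $x^T\nabla f(x)$ and $x^T\nabla\Phi(x)$ are nonnegative on a sphere $\|x\|=M>\|a\|$.

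Theorem 1 accepts any inner solver. We may therefore carry out its Step 1 by a second reconstruction, which minimizes $L_\rho$ only for $\rho\le\rho_0$.

---

**Algorithm 2** Step 1 of Algorithm 1 from small parameters

Given $\ell$, $N$ and $\delta=2^{-\ell N}$, set $D\leftarrow1$.

**Step 1 (Solving the subproblems).** Put $\Delta:=D\ell N$ and $K:=D\Delta$. For $i=1,\dots,K$, let $\varrho_i:=\rho_0(1+i/K)/2$. Compute $z^i$ by $K$ steps of $T_{\varrho_i}$ from $a$.

**Step 2 (Fitting).** For each $j$, find a real polynomial $Q_j(\rho,z)$ of norm one, of degree at most $\Delta$ in $\rho$ and $D$ in $z$, that vanishes at all the points $(\varrho_i,z^i_j)$.

**Step 3 (Candidates).** In each interval $I_i$ of (4), choose $\rho_i$ maximizing $\min_j\|Q_j(\rho,\cdot)\|$. If the maximum is positive, consider the points whose $j$th coordinate is the real part of a root of $Q_j(\rho_i,\cdot)$. If one of them satisfies $\operatorname{dist}(y,\mathcal B)\le1$ and $\|\nabla L_{\rho_i}(y)\|\le\delta$, keep it as $y^i$.

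**Step 4.** Stop if at least $N/2$ points were kept. Otherwise set $D\leftarrow D+1$ and go to Step 1.

---

Step 2 is possible because there are $(\Delta+1)(D+1)>K$ coefficients.

**Lemma 7.** *Let Assumption B and (9) hold. For each $\ell$ there is $D_\ell$, independent of $N$, such that Algorithm 2 stops with $D\le D_\ell$.*

*Proof.* Constants may depend on $\ell$, but not on $D$ or $N$.

*A curve joins small parameters to large ones.* We use the argument of [11]. Let $\Gamma$ be the component of $\Psi^{-1}(a)\cap\{\rho\ge0\}$ that contains $(0,a)$. Since $a$ is a regular value and $\Psi(0,x)=x$, it is an analytic one-dimensional manifold with the single boundary point $(0,a)$. Hence it is not compact. It is a closed set, and its $x$ component stays in $\mathcal B$. So $\rho$ is unbounded on $\Gamma$.

Parametrize by arclength an initial arc $s\mapsto(\rho(s),x(s))$, $s\in[0,\bar s]$, that contains the graph of $y(\cdot)$ and reaches $\rho=2\cdot4^\ell$. The parametrization is analytic. It has a bounded holomorphic extension to a bounded convex open set $U\supset[0,\bar s]$.

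*The fit is small along the arc.* Let $\varphi(s):=Q_j(\rho(s),x_j(s))$. As $D\le\Delta$, we have $|\varphi|\le C^\Delta$ on $U$. If $s_i$ is the parameter of $(\varrho_i,y(\varrho_i))$, then $|\varphi(s_i)|\le C^\Delta2^{-K}$. Consecutive $s_i$ differ by between $\kappa_1/K$ and $\kappa_2/K$, for constants $\kappa_1,\kappa_2>0$.

Fix an interval $I'$ of length $w\le\kappa_1/4$ inside the parameter range of the graph of $y$ over $[\rho_0/2,\rho_0]$. Take it so short that the disc of radius $3w$ about its left endpoint lies in $U$. For large $D$, it contains at least $cK$ of the $s_i$. Rescale $I'$ to $[0,1]$, and apply Lemma 4 with $H=3$ and $\eta=\kappa_1/(wK)$. This gives

$$\sup_{I'}|\varphi|\le C^\Delta\big(2^{-K}e^{K/2}+2^{-cK}\big)\le C^\Delta e^{-cK}.$$

The two-constants theorem [23] provides $\vartheta\in(0,1)$, depending only on $U$, $I'$ and $\bar s$, such that

$$\sup_{[0,\bar s]}|\varphi|\le\Big(\sup_{I'}|\varphi|\Big)^{\vartheta}\Big(\sup_U|\varphi|\Big)^{1-\vartheta}\le C^\Delta e^{-cD\Delta}. \tag{11}$$

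*Half of the intervals succeed.* View $Q_j$ as a polynomial in $z$. One of its coefficients is a polynomial in $\rho$ of norm at least $(D+1)^{-1/2}$. Apply (10) and Lemma 6(b) to it, with $A=2n$. We find that

$$\min_j\|Q_j(\rho,\cdot)\|\ge C^{-\Delta} \tag{12}$$

on $[4^\ell,2\cdot4^\ell]$, outside a set of measure at most $1$. The intervals $I_i$ are disjoint and have length at least $2/N$. So (12) holds at $\rho_i$ for at least $N/2$ indices.

For such an index, choose $s$ with $\rho(s)=\rho_i$. By (11), (12) and Lemma 6(a), for large $D$ the polynomial $Q_j(\rho_i,\cdot)$ has a root whose distance to $x_j(s)$ is at most

$$C^{\Delta/D}e^{-c\Delta}\le e^{-c\Delta/2}.$$

The point $x(s)\in\mathcal B$ is stationary for $L_{\rho_i}$. Thus some candidate $y$ has $\operatorname{dist}(y,\mathcal B)\le1$ and

$$\|\nabla L_{\rho_i}(y)\|\le Ce^{-cD\ell N/2}\le2^{-\ell N},$$

once $D$ exceeds a bound independent of $N$. $\square$

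**Theorem 2.** *Consider an analytic problem with equality constraints only. Let Assumption B hold, and let $\rho_0>0$ be any number satisfying (9). Run Algorithm 1 with Algorithm 2 as its Step 1. Then:*

(a) *Every function $L_\rho$ that is minimized has $\rho\in[\rho_0/2,\rho_0]$. It is minimized on the unit ball about $a$, where its condition number is at most $3$.*

(b) *The sequence $\{x^k\}$ is bounded, and its accumulation points belong to $S$.*

(c) *Reaching $\operatorname{dist}(x^k,S)\le\varepsilon$ takes $O(\log(1/\varepsilon))$ such subproblems and $O(\log^2(1/\varepsilon))$ gradient evaluations, including all tests.*

*Proof.* Item (a) holds by construction. By Lemma 7, Algorithm 2 always terminates, and its outputs lie within distance $1$ of $\mathcal B$. So Assumption A holds and Theorem 1 applies. In particular, (b) holds and $\ell$ is bounded. By Lemma 7, $D$ is bounded too.

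Iteration $k$ therefore solves $O(2^k)$ subproblems by $O(2^k)$ gradient steps each, and tests $O(2^k)$ points. Summing up to $2^k=O(\log(1/\varepsilon))$ gives (c). $\square$

### 4.2 Polynomial problems

For polynomial data, the number of subproblems need not grow with the accuracy. Moreover, one branch determines all the others. Inequalities can be included here as $g_j(x)+s_j^2=0$, which preserves global minimizers and boundedness of the solution set.

Let $f$ and $h$ be polynomials of degree at most $d\ge1$, and put $E:=(2d+1)^n$.

**Lemma 8.** *For all $a$ outside a proper algebraic subset of $\mathbb R^n$, the set $\mathcal C:=\{(\rho,x)\in\mathbb C^{1+n}\mid\Psi(\rho,x)=a\}$ is an irreducible curve of degree at most $E$.*

*Proof.* The generic fiber of $\Psi:\mathbb C^{1+n}\to\mathbb C^n$ is irreducible over $\mathbb K:=\mathbb C(a_1,\dots,a_n)$, because its coordinate ring is a localization of $\mathbb C[\rho,x]$. It contains the $\mathbb K$-rational point $(0,a)$. This point is smooth, since $\partial_x\Psi(0,a)=I$.

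The Galois group of $\overline{\mathbb K}/\mathbb K$ permutes the components over $\overline{\mathbb K}$ transitively, and fixes this point. So the point lies on every component. A smooth point lies on only one, and hence the generic fiber is geometrically irreducible.

For a morphism of varieties, the set of points with geometrically irreducible fiber is constructible [19, Théorème 9.7.7]. It therefore contains a nonempty Zariski open set. Over that set, $\mathcal C$ has dimension one, which is its dimension at $(0,a)$. It is defined by $n$ equations of degree at most $2d+1$, so Bézout's inequality bounds its degree. $\square$

**Theorem 3.** *Consider an equality-constrained polynomial problem whose set $X^*$ of global minimizers is nonempty and bounded. Let $a$ be as in Lemma 8 and let $N:=E^2+1$. Let $\rho_1,\dots,\rho_N$ be any distinct positive numbers, and let $y^i$ be any stationary point of $L_{\rho_i}$.*

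(a) *For each $j$ there is a real polynomial $Q_j(\rho,z)\ne0$ of degree at most $E$ that vanishes at all $(\rho_i,y^i_j)$. Choose any, and let $P_j(z)$ be its leading coefficient as a polynomial in $\rho$. Then the finite set*

$$Z:=\{x\in\mathbb R^n\mid P_j(x_j)=0\ \text{ for all }j\}$$

*contains a global minimizer and every strict local minimizer. In particular, any best feasible point of $Z$ solves* (NLP).

(b) *Let a box $X$ with $X^*\subset\operatorname{int}X$ be known. From points $\tilde y^i$ with $\|\tilde y^i-y^i\|\le\delta$, where $\delta>0$ is small, one can compute, without further subproblems, a point $\hat x$ with $\operatorname{dist}(\hat x,X^*)\le C\delta^\theta$.*

*Proof.* (a) The projection of $\mathcal C$ to the $(\rho,x_j)$-plane lies in a curve of degree at most $E$. The real or the imaginary part of its equation provides $Q_j$.

Any admissible $Q_j$ vanishes at more than $E^2$ points of $\mathcal C$. By Lemma 8 and Bézout's theorem,

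$$Q_j(\rho,x_j)=0\qquad\text{for all }(\rho,x)\in\mathcal C. \tag{13}$$

Take a box $X$ with $X^*\subset\operatorname{int}X$, and let $x(R)$ minimize $L_R$ on $X$. Uniformly on $X$,

$$L_R=f+\bar\lambda^Th+\tfrac R2\Phi+O(1/R). \tag{14}$$

Thus $L_R(x(R))\le f^*+C/R$, where $f^*$ is the optimal value. It follows that every accumulation point $x^*$ of $x(R)$, as $R\to\infty$, belongs to $X^*$.

For large $R$, the point $x(R)$ is therefore interior, and $(R,x(R))\in\mathcal C$. Divide (13) by the highest power of $R$ and pass to the limit. This gives $x^*\in Z$. For a strict local minimizer, use the same argument on a small box around it.

(b) Let $\tilde Q_j$ minimize $\sum_iQ(\rho_i,\tilde y^i_j)^2$ over real polynomials of norm one and degree at most $E$. Put $R_0:=\delta^{-1/(4E)}$. For each

$$R\in\{2R_0,\,4R_0,\,\dots,\,2(nE+1)R_0\}$$

at which no $\tilde Q_j(R,\cdot)$ is identically zero, form candidates from the real parts of the roots, and project them onto $X$. Let $\hat x$ be a candidate with the least value of $L_{R_0}$.

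The evaluation matrices at the exact and at the perturbed data differ by $O(\delta)$. The first is fixed and has a nonzero kernel. Hence $\tilde Q_j$ is within $C\delta$ of that kernel, and (13) gives

$$|\tilde Q_j(R,x_j(R))|\le C\delta R^E .$$

As a polynomial in $z$, each $\tilde Q_j$ has a coefficient of norm at least $c$. These $n$ polynomials in $\rho$ have at most $nE$ roots in total. So one of the listed $R$ is at distance at least $1$ from all of them. For this $R$, (10) gives $\|\tilde Q_j(R,\cdot)\|\ge cR^{-E}$ for all $j$. By Lemma 6(a), some candidate is within $C\delta^{1/E}R^2\le CR_0^{-2}$ of $x(R)$.

The Lipschitz constant of $L_{R_0}$ on $X$ is $O(R_0)$. Using (14) and $R\ge R_0$, we get

$$L_{R_0}(\hat x)\le L_R(x(R))+C/R_0\le f^*+C/R_0 .$$

Therefore $\Phi(\hat x)+(f(\hat x)-f^*)_+\le CR_0^{-1/2}$. Now apply (F3) on $X$, with $u=\operatorname{dist}(\cdot,X^*)$ and $v=\Phi+(f-f^*)_+$. $\square$

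If all $\rho_i\le\rho_0$, the points $y^i$ exist, and $K$ gradient steps give $\delta=2^{-K}$. Thus gradient steps on a fixed finite family of strongly convex subproblems yield linear convergence to the set of global minimizers. This is a structural statement about the augmented Lagrangian. The number $N$ is exponential in $n$, and we claim no gain in complexity over algebraic methods for polynomial optimization.

## 5 Limits of strategies with bounded parameters

Our candidates are built from solutions of subproblems alone. We now show how far this information can go. Consider

$$\text{minimize }\ \tfrac12\big(x_1-\phi(x_2)\big)^2-x_2\quad\text{subject to}\quad x_2^2\le0, \tag{15}$$

where $\phi\in C^\infty(\mathbb R)$ is *admissible*, meaning that $|\phi|\le\frac14$, $|\phi'|\le1$ and $|\phi''|\le1$. The unique solution is $x^*=(\phi(0),0)$, and it is not a KKT point. The constraint is polynomial, so $\Phi$ satisfies the Łojasiewicz inequality.

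A *strategy* is a deterministic rule of the following kind. At step $N$ it chooses $\rho>0$, $\bar\mu\ge0$ and $\sigma\ge0$. It receives the global minimizer of $L^{\rm PHR}_{\rho,\bar\mu}(x)+\frac\sigma2\|x\|^2$, and outputs a nonempty finite list $Z_N\subset\mathbb R^2$. Its decisions may depend on all the answers so far, but it has no other access to $\phi$. A run is *bounded* if $\rho$, $\bar\mu$, $\sigma$ and $|Z_N|$ stay bounded.

**Theorem 4.** *Fix any strategy.*

(a) *There is an admissible analytic $\phi$ for which either the run is not bounded, or $\operatorname{dist}(x^*,Z_N)\ge c^N$ for some $c>0$ and infinitely many $N$.*

(b) *There is an admissible $\phi\in C^\infty$ for which either the run is not bounded, or $\operatorname{dist}(x^*,Z_N)$ does not tend to zero.*

*Proof.* Write $v=x_2$. Minimizing a subproblem over $x_1$ gives $x_1=\phi(v)/(1+\sigma)$. The derivative of the remaining function of $v$ is

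$$\frac{\sigma}{1+\sigma}\phi(v)\phi'(v)+(\sigma+2\bar\mu)v+2\rho v^3-1 .$$

For admissible $\phi$, it is strictly increasing and has exactly one zero $v$. Hence the answer does not change if $\phi$ is replaced by an admissible function with the same value and derivative at $v$.

At this zero, $(\sigma+2\bar\mu)v+2\rho v^3\ge\frac34$. So the second coordinates $v_1,v_2,\dots$ of the answers are positive. In a bounded run, they are all at least some $v_0>0$.

(b) Run the strategy with $\phi=0$. We may assume that the run is bounded, with $|Z_N|\le M$. Take an admissible $\chi$ supported in $(-v_0,v_0)$, with $\chi(0)>0$. The functions $(i/M)\chi$, $i=0,\dots,M$, give the same run and $M+1$ distinct solutions. Lists of at most $M$ points cannot converge to all of them.

(a) Let $w$ be holomorphic on $|z|<2$, real on the real axis, and bounded by $\frac14$. By Cauchy's estimates, $\phi=w\circ\tanh$ is admissible. We construct $w$ as a limit of polynomials $w_r$, starting from $w_0:=0$, $\epsilon_1:=\frac18$ and $N_0:=0$.

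Given $w_{r-1}$ and $\epsilon_r$, choose $N_r>N_{r-1}$ with $2^{-N_r}\le\epsilon_r$. Run $N_r$ steps with $\phi=w_{r-1}\circ\tanh$, and put

$$P_r(z):=\prod_{i=1}^{N_r}\Big(\frac{z-\tanh v_i}3\Big)^2,\qquad M_r:=|Z_{N_r}|,\qquad \eta_r:=\frac{\epsilon_rP_r(0)}{2M_r}>0 .$$

Note that $|P_r|\le1$ on the disc. The functions

$$w_{r-1}+\epsilon_r\frac{i}{M_r}P_r,\qquad i=0,\dots,M_r,$$

give the same first $N_r$ answers, and their solutions are at least $2\eta_r$ apart. Let $w_r$ be one whose solution has distance at least $\eta_r$ from $Z_{N_r}$. Set $\epsilon_{r+1}:=\eta_r/4\le\epsilon_r/8$.

Then $\sum_r\epsilon_r\le\frac14$, so all these functions, and the limit $w$, give admissible $\phi$. Every later correction has double zeros at the first $N_r$ points $\tanh v_i$. The run for $w$ therefore has the same first $N_r$ answers.

The later corrections move the solution by at most $\sum_{r'>r}\epsilon_{r'}\le\eta_r/2$. If the run for $w$ is bounded, with $|Z_N|\le M$, then for all $r$

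$$\operatorname{dist}(x^*,Z_{N_r})\ge\frac{\eta_r}2\ge\frac{2^{-N_r}}{4M}\Big(\frac{\tanh v_0}3\Big)^{2N_r}. \qquad\square$$

## 6 Conclusions

For analytic problems, the absence of Lagrange multipliers does not force the subproblems of an AL method to have unbounded parameters. With a generic center and bounded inner solutions, bounded parameters suffice for linear convergence to the kinds of limit points found in [2]. For equality constraints, under Assumption B, arbitrarily small parameters suffice. For equality-constrained polynomial problems with a nonempty bounded solution set, finitely many subproblems lead to a global minimizer. Within the model of Section 5, the linear rate cannot be made superlinear, and analyticity cannot be replaced by smoothness.

The results are asymptotic, and we report no numerical experiments. The constants can be very large, the number of candidates is exponential in $n$, and the subproblems must be solved accurately. Explicit constants for structured problems, such as those with complementarity constraints, and a cheaper way of assembling candidates are natural next steps. It would also be useful to extend Theorem 2 directly to inequality constraints.
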